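# Instance-optimal regression with alignment and highly-correlated designs, for every covariance graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features are highly correlated, sparsity alone may not identify a regression vector. Li, Mark, Raskutti, Willett, Song and Neiman proposed to assume in addition that the coefficients are *aligned* with the covariance graph. They obtained optimal rates for particular graphs and left the general case open.

This work determines the optimal error, up to one logarithmic factor, for every covariance graph when alignment is measured by the graph Laplacian. The benchmark is an oracle that is told the magnitude of every coefficient and the total misalignment. Its risk is governed by the number of small eigenvalues of the Laplacian plus a diagonal potential. A single polynomial-time estimator, which soft-thresholds sums over level sets of the heat kernel, matches this oracle at each coefficient vector, once the sample is large enough to bring the error below the noise level. For singular designs the bound also contains the misalignment itself. This term is unavoidable, and it is absorbed whenever alignment improves on sparsity alone. For a known correlation matrix, no condition on eigenvalues, degrees, signs or geometry is needed. The logarithmic factor is necessary.

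## 1 Introduction

Most guarantees for high-dimensional regression require the features to be weakly correlated. Features that describe neighboring voxels, co-regulated genes or the structure of a protein rarely satisfy this requirement. In such problems, however, strongly correlated features often have similar effects. Li et al. (2020) called this property *alignment* and showed that it can replace the usual eigenvalue conditions.

We study the same model,

$$y=X\beta^*+\epsilon, \tag{1}$$

where the $n$ rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ vectors and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$ is independent of $X$. Here $p\ge2$, $\sigma>0$, and $\Sigma$ may be singular. We ask how accurately a vector that is both sparse and aligned can be estimated, and whether that accuracy can be reached efficiently.

### 1.1 Motivating example: counting clusters instead of features

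Suppose the features form independent, equally sized blocks of almost identical variables, and $\beta^*$ is constant on each block. Li et al. (2020) show that the squared error is then of order $\sigma^2K_1\log p/n$, where $K_1$ is the number of active blocks. The number of active features does not matter.

A general covariance graph has no blocks. Its groups overlap, differ in size, and are joined by chains of weaker correlations. A statistician who knew the support $S$ would still have a natural substitute for $K_1$: the number of slowly varying functions supported on $S$. This number can be far smaller than $|S|$, while the usual cost of searching for $S$ is $|S|\log p$. We show that on every graph the search costs only a logarithmic multiple of the smaller quantity.

### 1.2 Problem formulation and proposed estimator

Let $G$ be a graph on $\{1,\dots,p\}$ with symmetric real edge weights $w_{jk}$, fixed independently of the data. Its Laplacian $L$ is defined by

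$$\beta^\top L\beta=\sum_{j<k}|w_{jk}|\,\big(\beta_j-\operatorname{sign}(w_{jk})\beta_k\big)^2 .$$

We call $R^2:=\beta^{*\top}L\beta^*$ the *misalignment*. The *covariance graph* has $w_{jk}=\Sigma_{jk}$. As Li et al. (2020) observed, it satisfies

$$\Sigma+L=D,\qquad D:=\operatorname{diag}\Big(\sum_k|\Sigma_{jk}|\Big)_{j\le p}. \tag{2}$$

The estimator takes as input $G$, a positive diagonal matrix $M=\operatorname{diag}(m_1,\dots,m_p)$, and a number $\lambda_S\ge0$. For the covariance graph the default is $M=D$ and $\lambda_S=1$. For a positive semi-definite $A$, write $\langle u,v\rangle_A=u^\top Av$ and $\|v\|_A^2=v^\top Av$. Set

$$\sigma_n^2:=\frac{\sigma^2}{n},\qquad Q:=\frac{\operatorname{tr}M}{\min_jm_j}\ge p,\qquad \ell:=20\log(nQ).$$

**Clusters.** For $\tau\ge0$ let $P_\tau=\exp(-\tau M^{-1}L)$ be the heat kernel, and let $\pi_\tau(j,k)=(P_\tau)_{jk}/m_k$ be its symmetric density. Each vertex $j$ and level $s>0$ give a signed cluster $g_{j,s}\in\{0,\pm1\}^p$:

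$$g_{j,s}(k)=\operatorname{sign}(\pi_\tau(j,k))\,\mathbf 1\{|\pi_\tau(j,k)|>s\}.$$

For each $\tau$ there are at most $p^2$ nonzero clusters, and $(P_\tau z)_j=\int_0^\infty\langle g_{j,s},z\rangle_M\,ds$. We threshold inside this integral. With $\operatorname{soft}(x;\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$, define

$$\mathcal T_{\tau,\lambda}(z)_j:=\int_0^\infty\operatorname{soft}\big(\langle g_{j,s},z\rangle_M;\ \lambda\|g_{j,s}\|_M\big)\,ds. \tag{3}$$

**Iteration.** Let $\mathcal G$ consist of $0$ and all $\tau\in\{2^i:i\in\mathbb Z\}$ such that $1/Q\le\tau\mu\le2\log Q$ for some eigenvalue $\mu$ of $M^{-1}L$. Reserve $n_0=\lceil n/4\rceil$ observations $(X_{[0]},y_{[0]})$.

For each $\tau\in\mathcal G$ and each integer $1\le T\le n/(512\ell)$, take disjoint batches $(X_{[i]},y_{[i]})$, $i=1,\dots,T$, from the other observations, of sizes

$$n_i=\Big\lfloor\frac{n}{4\min\{T,(T-i+1)^2\}}\Big\rfloor .$$

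These sizes sum to at most $(1+\pi^2/6)n/4<2n/3$. Put $J=(M+\lambda_SL)^{-1}M$. Start from $v_0=b_0=0$ and compute

$$
\begin{aligned}
z_i&=b_{i-1}+\tfrac1{n_i}M^{-1}X_{[i]}^\top(y_{[i]}-X_{[i]}b_{i-1}),&
\lambda_i&=\tfrac{3\sqrt\ell}{n_i}\|y_{[i]}-X_{[i]}b_{i-1}\|_2,\\
v_i&=\mathcal T_{\tau,\lambda_i}(z_i),& b_i&=Jv_i .
\end{aligned}\tag{4}
$$

**Selection.** Each pair $(\tau,T)$ produces a candidate $b_T$. The estimator $\hat\beta$ is a candidate minimizing

$$\frac1{n_0}\|y_{[0]}-X_{[0]}b\|_2^2+\lambda_S\,b^\top Lb. \tag{5}$$

The construction has three ingredients:

- The **heat kernel** pools correlated features and so uses alignment.
- **Thresholding** discards clusters that carry no detectable signal and so uses sparsity. Clusters overlap, and each has its own threshold.
- The **smoothing step** $J$ controls directions on which $\Sigma$ vanishes.

The estimator uses neither $\sigma$, nor $R$, nor a sparsity level. After the rows of $\pi_\tau$ are sorted by magnitude, (3) takes $O(p^2)$ operations. Since $|\mathcal G|=O(p\log Q)$, the method needs one eigendecomposition and a number of further real-number operations polynomial in $n$, $p$ and $\log Q$.

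### 1.3 Contributions

- **An oracle inequality for every graph.** Theorem 1 bounds the error by a logarithmic multiple of an explicit spectral quantity $\Phi(\beta^*)$. No compatibility factor or inverse scaling factor appears.
- **A matching lower bound at every vector.** Theorem 2 shows that an error of order $\Phi(\beta^*)$ is unavoidable even when $|\beta_1^*|,\dots,|\beta_p^*|$ and $R$ are supplied as bounds.
- **Optimality for every notion of sparsity.** Theorem 3 shows that the same estimator is nearly minimax when alignment is combined with any constraint that is preserved by shrinking coordinates.
- **Sharpness.** Proposition 1 shows that the logarithm, the misalignment term and the pairwise form of $L$ are all needed. Proposition 2 shows that the graph total variation (GTV) estimator of Li et al. (2020) can miss the benchmark by a factor of order $p$, under any tuning.

Section 2 states the results, Section 3 compares them with penalized estimators, and Section 4 concludes. All proofs are in the Appendix.

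### 1.4 Prior work

The closest work is Li et al. (2020), from which we take the covariance graph, the notion of alignment and identity (2). Related penalties are analyzed by Hebiri and van de Geer (2011), Huang et al. (2011), Wang and Loh (2020) and Tran et al. (2022). These analyses give upper bounds in terms of quantities such as the number of nonzero coefficients, the number of jumps, or the total variation. To our knowledge, no earlier result identifies the optimal error under sparsity and alignment together on a general graph.

Bühlmann et al. (2013) regress on representatives of disjoint clusters, and Figueiredo and Nowak (2016) let an ordered penalty form the clusters. The map (3) can be viewed as a version of cluster representatives with nested and overlapping clusters. Kelner et al. (2021, 2023) treat ill-conditioned designs without alignment, under conditions such as small treewidth or few outlying eigenvalues. Their rates grow with the support size.

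For signals observed directly on a graph, Sadhanala et al. (2016) and Kirichenko and van Zanten (2018) find minimax rates over Laplacian ellipsoids. They work on grids or under a condition on eigenvalue growth, and do not impose sparsity. Diffusion has been used to build wavelets (Coifman and Maggioni, 2006), and heat kernel level sets to partition graphs (Chung, 2007). Göbel et al. (2018) prove an oracle inequality for thresholding in a graph frame. Their oracle keeps or kills coefficients of that frame, whereas ours ranges over all estimators.

For a graph without edges, our result reduces to the regression form of the oracle inequality of Donoho and Johnstone (1994), together with the hyperrectangle lower bound of Donoho et al. (1990). Our lower bound uses a Gaussian prior found by semidefinite duality, following Pinsker (1980) and Juditsky and Nemirovski (2018). The latter treat a *known* intersection of ellipsoids, up to a logarithmic factor. Here the ellipsoids are unknown to the estimator, and clipping the prior avoids that logarithm. The upper bound uses two classical tools: domination of semigroups (Simon, 1979) and the maximum-volume argument for barycentric spanners (Awerbuch and Kleinberg, 2008).

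## 2 Assumptions and Main Results

**Assumption 2.1.** $\Sigma\preceq M$.

**Assumption 2.2.** $\Sigma+\lambda_SL\succeq aM$ for some $a\in(0,1]$.

**Remark 2.1.** *These assumptions do not restrict $\Sigma$.* By (2), the default choice satisfies both with $a=1$ for every correlation matrix. In that case $Q\le p^2$, so $\ell\asymp\log p$ whenever $n$ is at most polynomial in $p$. Moreover, the loss $\|\cdot\|_D^2$ dominates both the squared error $\|\cdot\|_2^2$ and the prediction error $\|\cdot\|_\Sigma^2$.

**Remark 2.2.** The graph may be estimated. Under the assumptions of Li et al. (2020), their Lemma 1 gives ours with $M=c_uI$, $\lambda_S=1$ and $a=\min\{1,c_\ell/(2c_u)\}$. Appendix A shows that it also suffices to know each entry of $\Sigma$ within a factor of two.

For a set $\Theta\subset\mathbb R^p$, let $\mathcal R(\Theta)=\inf_{\tilde\beta}\sup_{\beta\in\Theta}\mathbb E_\beta\|\tilde\beta-\beta\|_M^2$ be the minimax risk in model (1). The infimum is over all estimators, which may use $\Sigma$, $\sigma$ and $\Theta$.

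**Definition 2.1 (Local class).** The vectors at least as sparse and at least as aligned as $\beta^*$ form the set

$$\Theta(\beta^*):=\{\beta:\ |\beta_j|\le|\beta_j^*|\text{ for all }j,\ \ \beta^\top L\beta\le R^2\}.$$

**Definition 2.2 (Ideal risk).** For $H\succeq0$, let $N(H)$ be the number of eigenvalues of $M^{-1}H$ that are smaller than $1$. Call $H$ *admissible* if $H=tL+V$ with $t\ge0$ and $V$ diagonal and nonnegative. Define

$$\Phi(\beta):=\inf_{H\text{ admissible}}\big\{\beta^\top H\beta+\sigma_n^2N(H)\big\}.$$

**Remark 2.3.** This is a bias–variance trade-off with $p+1$ tuning parameters chosen with knowledge of $\beta$. The parameter $t$ sets the amount of smoothing, and $V_{jj}$ sets the shrinkage of coordinate $j$. Projecting on the $N(H)$ lowest eigenvectors has squared bias at most $\beta^\top H\beta$.

**Theorem 1.** *Suppose Assumptions 2.1 and 2.2 hold. There are constants $c,C>0$, depending only on $a$, such that the following is true for every $\beta^*\in\mathbb R^p$. If*

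$$\ell\,\big(\Phi(\beta^*)+\sigma_n^2\big)\log\big(2+\|\beta^*\|_M/\sigma\big)\le c\,\sigma^2, \tag{6}$$

*then with probability at least $1-(nQ)^{-10}$,*

$$\|\hat\beta-\beta^*\|_M^2\le C\ell\,\big(\Phi(\beta^*)+\sigma_n^2\big)+C\lambda_SR^2 .$$

**Remark 2.4.** Condition (6) is a sample-size requirement. It asks that the main term of the bound lie below the noise variance by a factor logarithmic in the signal-to-noise ratio.

Theorem 1 rests on a deterministic property of the map (3).

**Lemma 1.** *Each map $\mathcal T_{\tau,\lambda}$ is $1$-Lipschitz in $\|\cdot\|_M$. Moreover, for every admissible $H$ there is a $\tau\in\mathcal G$ with the following property. If $|\langle g_{j,s},\xi\rangle_M|\le\lambda\|g_{j,s}\|_M$ for all $j$ and $s$, then for every $\beta$,*

$$\|\mathcal T_{\tau,\lambda}(\beta+\xi)-\beta\|_M\le6\lambda\sqrt{N(H)+1}+5\sqrt{\log Q\cdot\beta^\top H\beta}.$$

The left side does not involve the potential $V$. The next lemma explains why a map that ignores $V$ can compete with every $V$.

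**Lemma 2.** *Let $K$ be self-adjoint for $\langle\cdot,\cdot\rangle_M$, with $\sum_k|K_{jk}|\le1$ for all $j$. Suppose at most $N$ of its eigenvalues exceed $1/Q$ in absolute value. Then*

$$\sum_jm_j\max_k\frac{|K_{jk}|}{m_k}\le2N+1 .$$

**Remark 2.5.** We apply Lemma 2 to the kernel of a random walk killed by the potential $V$. It gives a ceiling $\theta_j$ for the density in row $j$, with $\sum_jm_j\theta_j=O(N(H)+1)$. Clusters at levels below $\theta_j$ contribute little noise. The part of the unkilled kernel above $\theta_j$ comes from killed paths, so it carries little signal. Soft thresholding handles both ranges without knowing $\theta_j$.

We now turn to the lower bound.

**Theorem 2.** *Suppose Assumption 2.1 holds. For every $n$ and every $\beta^*$,*

$$\mathcal R(\Theta(\beta^*))\ge\Phi(\beta^*)/250 .$$

*In addition, every estimator has loss at least $\Phi(\beta^*)/625$ with probability at least $1/625$ at some $\beta\in\Theta(\beta^*)$.*

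To interpret the term $\lambda_SR^2$, let $\Phi_0(\beta)=\sum_j\min\{m_j\beta_j^2,\sigma_n^2\}$. This is the ideal risk when the edges are ignored.

**Lemma 3.** *We always have $\Phi\le\Phi_0$. If $\lambda_SL\preceq M$, as holds for the default choice, then*

$$\Phi(\beta^*)\ge\tfrac12\min\{\lambda_SR^2,\ \Phi_0(\beta^*)\}.$$

In particular, for the default choice, $R^2\le2\Phi(\beta^*)$ as soon as alignment lowers the ideal risk by more than a factor of two. Combining these results gives the optimality theorem. A set $\mathcal A$ is *solid* if $\beta\in\mathcal A$ and $|\beta'_j|\le|\beta_j|$ for all $j$ imply $\beta'\in\mathcal A$.

**Theorem 3.** *Suppose Assumptions 2.1 and 2.2 hold. Below, $c$ and $C$ depend only on $a$, and each bound holds with probability at least $1-(nQ)^{-10}$.*

*(a) For every $\beta^*$ satisfying (6),*

$$\|\hat\beta-\beta^*\|_M^2\le C\ell\,\big\{\mathcal R(\Theta(\beta^*))+\sigma_n^2\big\}+C\lambda_SR^2 .$$

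*The last term can be omitted if $\lambda_SL\preceq M$ and $\lambda_SR^2\le\Phi_0(\beta^*)$.*

*(b) Let $\mathcal A$ be solid, and let $\Theta=\{\beta\in\mathcal A:\beta^\top L\beta\le R_0^2,\ \|\beta\|_M\le B\}$. If $\ell(\mathcal R(\Theta)+\sigma_n^2)\log(2+B/\sigma)\le c\sigma^2$, then for every $\beta^*\in\Theta$,*

$$\|\hat\beta-\beta^*\|_M^2\le C\ell\,\{\mathcal R(\Theta)+\sigma_n^2\}+C\lambda_SR_0^2 .$$

Solid sets include $s$-sparse vectors, weighted and weak $\ell_q$ balls, group-sparse vectors, and vectors supported within a member of any prescribed family of sets. The estimator is the same for all of them.

### 2.1 Discussion of main results

Each qualification in Theorem 3 reflects a real obstruction.

**Proposition 1.**

*(a) Let $\Sigma=M=I$, $L=0$ and $p\ge16$. Every estimator has loss at least $\frac14\sigma_n^2\log p$, with probability at least $1/2$, at some $\beta^*$ with $\Phi(\beta^*)\le\sigma_n^2$.*

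*(b) Consider two identical standardized features, with the default $M$ and $L$. For every $n$ and $R$, every estimator has loss at least $R^2$, with probability at least $1/2$, at some $\beta^*$ with misalignment $R^2$ and $\Phi(\beta^*)\le\sigma_n^2$.*

*(c) Let $\Sigma=M=I$, $p=2k+1$ and $n\ge3$. In Definition 2.1, replace $\beta^\top L\beta$ by $\sum_{i=1}^k(\beta_p-\beta_{2i-1}-\beta_{2i})^2$. Then every estimator has expected loss at least $k\sigma_n^2/14$ at some $\beta^*$ with $\mathcal R(\Theta(\beta^*))\le\sigma^2/(n-2)$.*

**Role of the logarithm.** By (a), the factor $\ell$ has the best possible order when $n$ and $Q$ are polynomial in $p$. Thus no correlation structure makes the price of an unknown support larger, in order, than it is for independent features.

**Role of $\lambda_S$.** If $\Sigma\succeq aM$, we can take $\lambda_S=0$ and the additive term disappears. By (b), it cannot be removed for singular designs, even with unlimited data and computation.

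**Role of pairwise alignment.** Theorem 3 is not a general fact about quadratic constraints. By (c), constraints on triples of coefficients raise the price of an unknown support from $\log p$ to order $p$.

**Prediction error.** Let $\mathcal R_\Sigma$ be the minimax risk in the loss $\|\cdot\|_\Sigma^2$. Appendix D shows that, under the conditions of Theorem 1,

$$\|\hat\beta-\beta^*\|_\Sigma^2\le C\ell\,\{\mathcal R_\Sigma(\Theta(\beta^*))+\sigma_n^2+\lambda_SR^2\}. \tag{7}$$

### 2.2 Specific covariance graph structures

The following lemma converts $\Phi$ into explicit rates.

**Lemma 4.** *(a) Let $S$ contain the support of $\beta^*$, and let $\mu_1\le\dots\le\mu_{|S|}$ be the eigenvalues of $M_{SS}^{-1}L_{SS}$. If $0\le k<|S|$ and $\mu_{k+1}>0$, then*

$$\Phi(\beta^*)\le k\sigma_n^2+R^2/\mu_{k+1}.$$

*(b) For $t\ge0$ and $h_j=(P_t)_{jj}$,*

$$\Phi(\beta^*)\le tR^2+\sum_j\min\Big\{e\,\sigma_n^2h_j,\ 2\sigma_n\sqrt{h_jm_j}\,|\beta_j^*|\Big\}.$$

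In the rest of this section $\Sigma$ is a correlation matrix, we use the default choice, and (6) is assumed. The bounds hold with the probability in Theorem 1.

#### 2.2.1 Block covariance graph

**Corollary 1.** *Suppose $\beta^*$ is supported on the union of $K_1$ disjoint sets. For each of these sets $B$ with $|B|\ge2$, let $L^B$ be the Laplacian of the subgraph induced on $B$. Suppose the second smallest eigenvalue of $D_{BB}^{-1}L^B$ is at least $\gamma\in(0,1]$. Then*

$$\|\hat\beta-\beta^*\|_D^2\le C\log(np)\Big(\frac{\sigma^2K_1}{n}+\frac{R^2}{\gamma}\Big).$$

*For independent equicorrelated blocks with correlations at least $r>0$, one may take $\gamma=r$.*

This recovers the block rate of Li et al. (2020). The active groups may now have different sizes and be correlated with each other. They are not given to the estimator, and the inactive features need not cluster at all.

#### 2.2.2 Chain and lattice covariance graphs

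Consider the $d$-dimensional discrete torus with side length $q\ge3$ and $p=q^d$ vertices. Let neighbors have correlation $1/(2d)$ and let other pairs be uncorrelated. The case $d=1$ is a closed chain. For even $q$, the matrix $\Sigma$ is singular.

**Corollary 2.** *For this design, with $C_d$ depending only on $d$,*

$$\|\hat\beta-\beta^*\|_2^2\le C_d\log(np)\Big[\sigma_n^2+\min\Big\{\big(\sigma_n^2\|\beta^*\|_0\big)^{\frac2{d+2}}R^{\frac{2d}{d+2}},\ \big(\sigma_n\|\beta^*\|_1\big)^{\frac4{d+4}}R^{\frac{2d}{d+4}}\Big\}\Big]+CR^2 .$$

The first expression in the minimum is the Sobolev rate for a lattice with only $\|\beta^*\|_0$ vertices. It holds whatever the shape of the support, and $p$ enters only through the logarithm.

## 3 Comparison with penalized estimators

The GTV estimator of Li et al. (2020) minimizes

$$\tfrac1n\|y-X\beta\|_2^2+\lambda_S\|\Gamma\beta\|_2^2+\lambda_1\big(\lambda_{TV}\|\Gamma\beta\|_1+\|\beta\|_1\big), \tag{8}$$

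where $\Gamma$ is the weighted incidence matrix of the covariance graph. The LASSO and the Smooth-LASSO on this graph are special cases. No refined analysis of (8) can give Theorem 3.

**Proposition 2.** *Let $p=2k\le n$. Let the first $k$ features form a chain with correlation $1/4$ between neighbors, and let the others be isolated. All variances are one. Set $\beta^*_j=\sigma$ on the chain and $\beta^*_j=0$ elsewhere. With probability tending to one as $k\to\infty$, every minimizer $\tilde\beta$ of (8), for every choice of nonnegative tuning parameters, satisfies*

$$\|\tilde\beta-\beta^*\|_2^2\ge c\,\frac{\sigma^2p}{n},\qquad\text{whereas}\qquad\|\hat\beta-\beta^*\|_2^2\le C\,\frac{\sigma^2\log n}{n}.$$

The design here is well conditioned and the alignment is perfect. The failure occurs because isolated features and pooled features need different thresholds, which (3) supplies automatically.

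The comparison does not always go in this direction. The class $\Theta(\beta^*)$ records the total misalignment, but not whether it is concentrated on a few edges. For a vector with a few large jumps and a well-conditioned design, the total variation bounds of Li et al. (2020) can be smaller than ours.

## 4 Conclusion

Under Laplacian alignment, the effective sparsity of a regression vector is a count of low eigenvalues of the Laplacian plus a potential. This count governs the optimal error on every covariance graph. It can be attained in polynomial time, up to one necessary logarithm, without finding the support or partitioning the features.

Two questions remain. The first is whether one estimator can adapt both to coefficient magnitudes and to the distribution of misalignment over the edges. The second concerns singular designs with $R^2>\Phi_0(\beta^*)$. There alignment no longer lowers the ideal risk, and our additive term is necessary for some designs but need not be sharp for all.

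## References

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 97–114.

Bühlmann, P., Rütimann, P., van de Geer, S. and Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. *J. Statist. Plann. Inference* 143, 1835–1858.

Chung, F. (2007). The heat kernel as the pagerank of a graph. *Proc. Natl. Acad. Sci.* 104, 19735–19740.

Coifman, R. and Maggioni, M. (2006). Diffusion wavelets. *Appl. Comput. Harmon. Anal.* 21, 53–94.

Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 425–455.

Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

Figueiredo, M. and Nowak, R. (2016). Ordered weighted $\ell_1$ regularized regression with strongly correlated covariates: theoretical aspects. *AISTATS*.

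Göbel, F., Blanchard, G. and von Luxburg, U. (2018). Construction of tight frames on graphs and application to denoising. In *Handbook of Big Data Analytics*. arXiv:1408.4012.

Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Stat.* 5, 1184–1226.

Huang, J., Ma, S., Li, H. and Zhang, C.-H. (2011). The sparse Laplacian shrinkage estimator for high-dimensional regression. *Ann. Statist.* 39, 2021–2046.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46. arXiv:1602.01355.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.

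Kirichenko, A. and van Zanten, H. (2018). Minimax lower bounds for function estimation on graphs. *Electron. J. Stat.* 12. arXiv:1709.06360.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Li, Y., Mark, B., Raskutti, G., Willett, R., Song, H. and Neiman, D. (2020). Graph-based regularization for regression problems with alignment and highly-correlated designs. *SIAM J. Math. Data Sci.* 2. arXiv:1803.07658.

Pinsker, M. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Sadhanala, V., Wang, Y.-X. and Tibshirani, R. (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400.

Simon, B. (1979). Kato's inequality and the comparison of semigroups. *J. Funct. Anal.* 32, 97–101.

Tran, H., Wei, S. and Donnat, C. (2022). The Generalized Elastic Net for least squares regression with network-aligned signal and correlated design. arXiv:2211.00292.

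Wang, D. and Loh, P.-L. (2020). Adaptive estimation and statistical inference for high-dimensional graph-based linear models. arXiv:2001.10679.

## Appendix A: Covariance estimation

We use the following standard bound here and in Appendix B. It is proved in Appendix I.

**Lemma 5.** *Let $(Z_i,Z_i')$, $i\le m$, be i.i.d. centered jointly Gaussian pairs with standard deviations $s$ and $s'$. If $m\ge64x>0$, then with probability at least $1-4e^{-x}$,*

$$\Big|\frac1m\sum_iZ_iZ_i'-\mathbb EZ_1Z_1'\Big|\le\frac94ss'\sqrt{\frac xm}\le\frac9{32}ss'.$$

Let $\Sigma$ be a correlation matrix, and let $L$, $D$, $N$, $\Phi$ refer to its covariance graph with the default choice. Suppose $\hat\Sigma$ is symmetric and independent of the data, has the same zeros as $\Sigma$, and satisfies $\hat\Sigma_{jk}/\Sigma_{jk}\in[\frac12,2]$ elsewhere. Form $\hat L$ and $\hat D$ from $\hat\Sigma$, and run the estimator with $\hat L$, $M=2\hat D$ and $\lambda_S=2$.

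Then $\frac12L\preceq\hat L\preceq2L$ and $D\preceq M\preceq4D$. By (2), both assumptions hold with $a=1/4$. Given $H=tL+V$, the matrix $\hat H=8t\hat L+4V$ satisfies $4H\preceq\hat H\preceq16H$. Hence $M^{-1}\hat H$ has at most $N(H)$ eigenvalues below one, and the new ideal risk is at most $16\Phi$. So Theorem 1 holds with the $\Phi$ and $R$ of the true graph, after a change of absolute constants.

Such a $\hat\Sigma$ can be computed from $n'\ge1280\log p$ separate feature vectors. Put $\eta=\frac94\sqrt{20\log p/n'}$, and set to zero all entries of their second-moment matrix of magnitude at most $\eta$. If every nonzero correlation exceeds $2\eta$ in magnitude, Lemma 5 gives the required property with probability at least $1-4p^{-18}$. No bound on the degrees is needed.

## Appendix B: Proof of Theorem 1

We need the following properties of the smoothing step, proved in Appendix I. Operator norms are taken with respect to $\|\cdot\|_M$.

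**Lemma 6.** *Under Assumptions 2.1 and 2.2, $\|J\|\le1$ and $\|(I-M^{-1}\Sigma)J\|\le1-a/6$. Also, for every $v$,*

$$\|Jv-v\|_M\le\sqrt{\lambda_S}\|v\|_L,\qquad\sqrt{\lambda_S}\|Jv\|_L\le\min\{\|v\|_M,\sqrt{\lambda_S}\|v\|_L\}.$$

Write $\Phi=\Phi(\beta^*)$ and $R_S=\sqrt{\lambda_S}R$. Choose an admissible $H$ such that $U:=\beta^{*\top}H\beta^*$ and $N:=N(H)$ satisfy $U+\sigma_n^2N\le\Phi+\sigma_n^2$. Let $\tau$ be given by Lemma 1, and set

$$A=\frac{n}{\ell(N+1)},\qquad T=\Big\lfloor\frac{a^2A}{8\cdot288^2}\Big\rfloor .$$

By (6), $A\ge\log(2+\|\beta^*\|_M/\sigma)/(2c)$. If $c$ is small enough in terms of $a$, it follows that $1\le T\le n/(512\ell)$ and

$$e^{-aT/12}\|\beta^*\|_M\le\sigma/\sqrt A. \tag{9}$$

Since $n_i\ge n/(8\min\{T,(T-i+1)^2\})$, we also have $n_i\ge64\ell$ and

$$24\sqrt{\frac{\ell(N+1)}{n_i}}\le\min\Big\{\frac a{12},\ \frac{68(T-i+1)}{\sqrt A}\Big\}. \tag{10}$$

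### B.1 One candidate is accurate

Consider the run of (4) with this pair $(\tau,T)$, and let $E_i=\|v_i-\beta^*\|_M$. We have

$$b_i-\beta^*=J(v_i-\beta^*)+(J-I)\beta^*. \tag{11}$$

By Lemma 6, $\|b_i-\beta^*\|_M\le E_i+R_S$.

Condition on the first $i-1$ batches. Then $z_i=\beta^*+w_i+\xi_i$, where $w_i=(I-M^{-1}\Sigma)(b_{i-1}-\beta^*)$ and $\xi_i$ is centered. By (11) and Lemma 6,

$$\|w_i\|_M\le(1-a/6)E_{i-1}+R_S .$$

The residuals in batch $i$ are jointly Gaussian with the features. Their standard deviation $s_i$ satisfies

$$s_i^2=\sigma^2+\|b_{i-1}-\beta^*\|_\Sigma^2\le(\sigma+E_{i-1}+R_S)^2 .$$

For a cluster $g$, the number $\langle g,\xi_i\rangle_M$ is a centered average of products of two Gaussian variables. Their standard deviations are $s_i$ and $\|g\|_\Sigma\le\|g\|_M$. Apply Lemma 5 with $x=\ell$ to all clusters and to the squared residuals. Outside an event of probability $4(p^2+1)e^{-\ell}$,

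$$\tfrac94s_i\sqrt{\ell/n_i}\le\lambda_i\le4s_i\sqrt{\ell/n_i},\qquad|\langle g,\xi_i\rangle_M|\le\lambda_i\|g\|_M\ \text{ for all clusters }g .$$

Both parts of Lemma 1, followed by (10), now give

$$
\begin{aligned}
E_i&\le\|w_i\|_M+6\lambda_i\sqrt{N+1}+5\sqrt{\ell U}\\
&\le\Big(1-\frac a{12}\Big)E_{i-1}+2R_S+5\sqrt{\ell U}+\frac{68\sigma(T-i+1)}{\sqrt A}.
\end{aligned}
$$

We iterate from $E_0=\|\beta^*\|_M$, using (9) and $\sum_{k\ge0}(k+1)x^k=(1-x)^{-2}$:

$$E_T\le\frac{12}a\big(2R_S+5\sqrt{\ell U}\big)+\Big(1+\frac{68\cdot144}{a^2}\Big)\frac\sigma{\sqrt A}.$$

Since $\sigma^2/A=\ell\sigma_n^2(N+1)$, we obtain

$$(E_T+R_S)^2\le C\ell(\Phi+\sigma_n^2)+CR_S^2. \tag{12}$$

By Lemma 6, both $\|b_T-\beta^*\|_\Sigma$ and $\sqrt{\lambda_S}\|b_T\|_L$ are at most $E_T+R_S$.

### B.2 The selection step

Each eigenvalue contributes at most $1+\log_2(2Q\log Q)\le2Q$ points to $\mathcal G$. There are therefore at most $3nQ^2$ candidates, all independent of the reserved observations. By Lemma 5, outside an event of probability $24nQ^2e^{-\ell}$, every candidate $b$, with $\Delta=b-\beta^*$, satisfies

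$$\Big|\frac{\|X_{[0]}\Delta\|_2^2}{n_0}-\|\Delta\|_\Sigma^2\Big|+\frac{2|\epsilon_{[0]}^\top X_{[0]}\Delta|}{n_0}\le\frac9{32}\|\Delta\|_\Sigma^2+9\sigma_n\sqrt\ell\,\|\Delta\|_\Sigma\le\frac12\|\Delta\|_\Sigma^2+100\ell\sigma_n^2 .$$

Comparing the values of (5) at $\hat\beta$ and at the candidate of Section B.1 gives

$$\tfrac12\|\hat\beta-\beta^*\|_\Sigma^2+\lambda_S\|\hat\beta\|_L^2\le\tfrac52(E_T+R_S)^2+200\ell\sigma_n^2 .$$

By Assumption 2.2,

$$a\|\hat\beta-\beta^*\|_M^2\le\|\hat\beta-\beta^*\|_\Sigma^2+2\lambda_S\|\hat\beta\|_L^2+2R_S^2 .$$

Together with (12), these inequalities prove the bound. The total failure probability is at most $29nQ^2e^{-\ell}\le(nQ)^{-10}$. ∎

## Appendix C: Proof of Theorem 2

Write $\Phi=\Phi(\beta^*)$, and assume $\Phi>0$.

### C.1 Choice of a prior covariance

Let $\Omega$ maximize $\operatorname{tr}(M\Omega)$ subject to

$$0\preceq\Omega\preceq\sigma_n^2M^{-1},\qquad\operatorname{tr}(L\Omega)\le R^2,\qquad\Omega_{jj}\le(\beta_j^*)^2\ \text{ for all }j,$$

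and call the maximum $F$. Introduce multipliers $t$ and $V_{jj}$ for the last two groups of constraints. The first constraint defines a compact convex set, so the minimax theorem gives

$$F=\inf_{H\text{ admissible}}\Big\{\beta^{*\top}H\beta^*+\max_{0\preceq\Omega\preceq\sigma_n^2M^{-1}}\operatorname{tr}((M-H)\Omega)\Big\}.$$

The inner maximum is $\sigma_n^2\sum_i(1-\nu_i)_+$, where the $\nu_i$ are the eigenvalues of $M^{-1}H$. This is at least $\frac12\sigma_n^2N(2H)$. Since $2H$ is admissible, $F\ge\Phi/2$.

### C.2 Clipping the prior

Let $\delta=1/5$ and $\zeta\sim\mathcal N(0,\delta^2\Omega)$, so that $\mathbb E\|\zeta\|_M^2=\delta^2F$. Put $c_j=|\beta_j^*|/2$ and

$$\mathcal E=\{\zeta^\top L\zeta\le\tfrac34R^2,\ \|\zeta\|_M^2\le F\},\qquad\beta_j=\mathbf 1_{\mathcal E}\cdot\max\{-c_j,\min\{\zeta_j,c_j\}\}.$$

Clipping is odd in $\zeta_j$, and it is $1$-Lipschitz in $(\zeta_j,c_j)$ for the maximum norm. Hence, for either sign,

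$$(\beta_j\mp\beta_k)^2\le(\zeta_j\mp\zeta_k)^2+(c_j-c_k)^2\le(\zeta_j\mp\zeta_k)^2+\tfrac14(\beta_j^*\mp\beta_k^*)^2 .$$

Summing over edges shows that $\beta^\top L\beta\le R^2$ on $\mathcal E$, while $\beta=0$ off $\mathcal E$. Thus $\beta\in\Theta(\beta^*)$ and $\|\beta\|_M^2\le F$ always.

Next we show that $\beta$ is close to $\zeta$. A nonnegative quadratic form $Z$ of a centered Gaussian vector satisfies $\mathbb EZ^2\le3(\mathbb EZ)^2$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le\frac{16}3\delta^4+3\delta^4=\frac{25}3\delta^4$. (If $R=0$, then $\zeta^\top L\zeta=0$ almost surely.) By Cauchy–Schwarz,

$$\mathbb E\big[\|\zeta\|_M^2\mathbf 1_{\mathcal E^c}\big]\le5\delta^4F .$$

If $c_j>0$, then $(|\zeta_j|-c_j)_+\le\zeta_j^2/(4c_j)$ and $\mathbb E\zeta_j^2\le4\delta^2c_j^2$. It follows that $\mathbb E(|\zeta_j|-c_j)_+^2\le\frac34\delta^2\,\mathbb E\zeta_j^2$. If $c_j=0$, then $\zeta_j=0$. Altogether,

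$$\mathbb E\|\zeta-\beta\|_M^2\le6\delta^4F=\frac{6F}{625}. \tag{13}$$

### C.3 The information bound

Let $\tilde\beta$ be any estimator. Projecting it onto the ball $\|\cdot\|_M^2\le F$ cannot increase its distance to $\beta$, so assume it takes values in this ball.

Let $\mathbb P$ be the joint law of $\zeta$ and of data generated from $\beta$. Let $\mathbb P_0$ be the law under which the data are instead generated from the zero vector, independently of $\zeta$. By Assumption 2.1 and $|\beta_j|\le|\zeta_j|$,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)=\frac{\mathbb E\|\beta\|_\Sigma^2}{2\sigma_n^2}\le\frac{\delta^2F}{2\sigma_n^2}.$$

Under $\mathbb P_0$ and given $\tilde\beta$, the variable $\langle\zeta,\tilde\beta\rangle_M$ is centered Gaussian with variance at most $\delta^2\sigma_n^2\|\tilde\beta\|_M^2$. Therefore

$$W=\frac{2\langle\zeta,\tilde\beta\rangle_M-\|\tilde\beta\|_M^2}{2\delta^2\sigma_n^2}\qquad\text{satisfies}\qquad\mathbb E_0e^W\le1 .$$

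The variational inequality $\mathbb EW\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^W$ then yields

$$\mathbb E\|\tilde\beta-\zeta\|_M^2=\delta^2F-2\delta^2\sigma_n^2\,\mathbb EW\ge(\delta^2-\delta^4)F=\frac{24F}{625}.$$

With (13) and the triangle inequality,

$$\mathbb E\|\tilde\beta-\beta\|_M^2\ge\frac{(\sqrt{24}-\sqrt6)^2F}{625}=\frac{6F}{625}\ge\frac\Phi{250}.$$

The loss never exceeds $4F$. Hence it is at least $2F/625\ge\Phi/625$ with probability at least $1/625$. Both statements follow because the prior is supported on $\Theta(\beta^*)$. ∎

## Appendix D: Proof of Theorem 3 and the prediction error bound

Part (a) follows from Theorems 1 and 2. Under its additional conditions, Lemma 3 gives $\lambda_SR^2\le2\Phi(\beta^*)$, so the last term is absorbed.

For part (b), $\beta^*\in\Theta$ implies $\Theta(\beta^*)\subset\Theta$. Theorem 2 gives $\Phi(\beta^*)\le250\,\mathcal R(\Theta)$. Thus (6) holds after adjusting $c$, and Theorem 1 applies.

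For (7), note that $\Theta(\beta^*)$ is compact and convex. Projection in the seminorm $\|\cdot\|_\Sigma$ lets us restrict the definition of $\mathcal R_\Sigma$ to estimators with values in this set. Their errors $\Delta$ satisfy $\|\Delta\|_L^2\le4R^2$. Assumption 2.2 then gives

$$a\,\mathcal R(\Theta(\beta^*))\le\mathcal R_\Sigma(\Theta(\beta^*))+4\lambda_SR^2 .$$

Now use part (a) and $\Sigma\preceq M$. ∎

## Appendix E: Proof of Lemma 1

Absolute values and inequalities between matrices are entrywise in this appendix. We use one elementary fact here and in Appendix F. If a matrix $A$ has operator norm at most $1/Q$, then

$$\frac{|A_{jk}|}{m_k}=\frac{|\langle e_j,Ae_k\rangle_M|}{m_jm_k}\le\frac1{Q\sqrt{m_jm_k}}\le\frac1{\operatorname{tr}M}. \tag{14}$$

### E.1 Comparison of kernels

Let $\bar L$ be the Laplacian with weights $|w_{jk}|$, and let $\bar P_\tau=\exp(-\tau M^{-1}\bar L)$. For $H=tL+V$ and $u>0$, put

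$$P=P_{ut},\quad\bar P=\bar P_{ut},\quad K=\exp(-uM^{-1}H),\quad\bar K=\exp\big(-uM^{-1}(t\bar L+V)\big).$$

We claim that

$$|P|\le\bar P,\qquad|K|\le\bar K\le\bar P,\qquad|P-K|\le\bar P-\bar K. \tag{15}$$

Choose $\alpha$ so large that $A=\alpha I-uM^{-1}H$ has a nonnegative diagonal, and let $B=uM^{-1}V\ge0$. Then

$$e^\alpha K=e^A,\quad e^\alpha P=e^{A+B},\quad e^\alpha\bar K=e^{|A|},\quad e^\alpha\bar P=e^{|A|+B}.$$

Expand the exponentials into products of the factors $A$ and $B$. Each product is bounded in absolute value by the same product with $|A|$ in place of $A$. The differences $P-K$ and $\bar P-\bar K$ retain exactly the products that contain a factor $B$. This proves (15).

The matrix $\bar P_\tau$ has row sums one and is a contraction in $\|\cdot\|_M$. Since soft thresholding is $1$-Lipschitz,

$$|\mathcal T_{\tau,\lambda}(z)-\mathcal T_{\tau,\lambda}(z')|\le|P_\tau|\,|z-z'|\le\bar P_\tau|z-z'|.$$

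This proves the first assertion of the lemma. Also $\sum_km_k|\pi_\tau(j,k)|\le1$, so Markov's inequality gives

$$\|g_{j,s}\|_M^2\le1/s. \tag{16}$$

### E.2 Choice of $\tau$

Choose $u\in[\log Q,2\log Q]$ so that $ut$ is zero or an integer power of two. Let $\tau$ be the largest element of $\mathcal G$ not exceeding $ut$. For each eigenvalue $\mu$ of $M^{-1}L$ we have $0\le e^{-\tau\mu}-e^{-ut\mu}\le1/Q$, as the following cases show.

- If $ut\mu<1/Q$, both exponentials lie in $[1-1/Q,1]$.
- If $1/Q\le ut\mu\le2\log Q$, then $\tau=ut$.
- If $ut\mu>2\log Q$, then $\mathcal G$ contains some $\tau'<ut$ with $\tau'\mu\in[\log Q,2\log Q]$. Hence $e^{-\tau\mu}\le1/Q$.

Thus $\|P_\tau-P\|\le1/Q$.

### E.3 Final part of the proof

Define

$$\theta_j=\max_k\frac{|K_{jk}|}{m_k}+\frac1{\operatorname{tr}M}.$$

By (15), the absolute row sums of $K$ are at most one. Since $u\ge\log Q$, at most $N(H)$ of its eigenvalues exceed $1/Q$. Lemma 2 therefore gives

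$$\sum_jm_j\theta_j\le2N(H)+2. \tag{17}$$

Write $P_\tau=K+(P_\tau-P)+(P-K)$. By (14) and (15),

$$m_k\big(|\pi_\tau(j,k)|-\theta_j\big)_+\le|P-K|_{jk}\le(\bar P-\bar K)_{jk}. \tag{18}$$

For real numbers with $|x'|\le\lambda'$, we have $|\operatorname{soft}(x+x';\lambda')-x|\le\min\{2\lambda',|x|\}$. Apply this inside (3), using the first bound for $s\le\theta_j$ and the second for $s>\theta_j$. By (16) and (18),

$$
\begin{aligned}
|\mathcal T_{\tau,\lambda}(\beta+\xi)_j-(P_\tau\beta)_j|
&\le\int_0^{\theta_j}\frac{2\lambda}{\sqrt s}\,ds+\sum_km_k|\beta_k|\big(|\pi_\tau(j,k)|-\theta_j\big)_+\\
&\le4\lambda\sqrt{\theta_j}+\big((\bar P-\bar K)|\beta|\big)_j .
\end{aligned}
$$

Taking norms and using (17),

$$\|\mathcal T_{\tau,\lambda}(\beta+\xi)-\beta\|_M\le4\lambda\sqrt{2N(H)+2}+\big\|(I-\bar K)|\beta|\big\|_M+\big\|(I-\bar P)|\beta|\big\|_M+\|(I-P_\tau)\beta\|_M .$$

Each of the last three terms is at most $\sqrt{u\,\beta^\top H\beta}$. This follows from the spectral theorem and the inequalities $(1-e^{-x})^2\le x$ for $x\ge0$, $|\beta|^\top\bar L|\beta|\le\beta^\top L\beta$, and $\tau\le ut$. Finally, $u\le2\log Q$, $4\sqrt2<6$ and $3\sqrt2<5$. ∎

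## Appendix F: Proof of Lemma 2

Let $K^0$ be the part of the spectral decomposition of $K$ with eigenvalues exceeding $1/Q$ in absolute value. Put $\kappa(j,k)=K_{jk}/m_k$ and $\kappa^0(j,k)=K^0_{jk}/m_k$. By (14), these two matrices differ entrywise by at most $1/\operatorname{tr}M$.

Since $\kappa$ is symmetric, $\sum_jm_j|\kappa(j,k)|=\sum_j|K_{kj}|\le1$. Hence $\sum_jm_j|\kappa^0(j,k)|\le2$ for every $k$.

The matrix $\kappa^0$ has rank $N'\le N$. Choose columns $k_1,\dots,k_{N'}$ that span a parallelepiped of maximal $N'$-dimensional volume. By Cramer's rule, every column is a linear combination of these with coefficients in $[-1,1]$. Therefore

$$\max_k|\kappa(j,k)|\le\frac1{\operatorname{tr}M}+\sum_{i=1}^{N'}|\kappa^0(j,k_i)|\qquad\text{for every }j .$$

Multiply by $m_j$ and sum over $j$. ∎

## Appendix G: Proofs of Lemmas 3 and 4 and the corollaries

**Proof of Lemma 3.** For the upper bound take $t=0$. Set $V_{jj}=m_j$ if $m_j\beta_j^2\le\sigma_n^2$, and $V_{jj}=0$ otherwise.

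For the lower bound let $H=tL+V$. If $t\ge\lambda_S/2$, then $\beta^{*\top}H\beta^*\ge\lambda_SR^2/2$. Otherwise $tL\preceq M/2$. Let $S=\{j:V_{jj}<m_j/2\}$. Then $H_{SS}\prec M_{SS}$, so $N(H)\ge|S|$ by the min–max principle. The objective is therefore at least

$$\sigma_n^2|S|+\tfrac12\sum_{j\notin S}m_j(\beta_j^*)^2\ge\tfrac12\Phi_0(\beta^*).\qquad∎$$

**Proof of Lemma 4.** (a) Fix $t>1/\mu_{k+1}$. Set $V_{jj}=0$ on $S$ and $V_{jj}=vm_j$ off $S$, so that $\beta^{*\top}H\beta^*=tR^2$. As $v\to\infty$, the $|S|$ smallest eigenvalues of $M^{-1}H$ converge to $t\mu_1,\dots,t\mu_{|S|}$. Thus $N(H)\le k$ for large $v$. Now let $t\downarrow1/\mu_{k+1}$.

(b) Write $V_{jj}=m_jv_j$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for self-adjoint $A$ and $B$. It gives

$$N(H)\le e\operatorname{tr}\exp(-M^{-1}H)\le e\sum_jh_je^{-v_j}.$$

It remains to minimize $v_jm_j(\beta_j^*)^2+\sigma_n^2h_je^{1-v_j}$ over each $v_j\ge0$. The choice $v_j=0$ gives the first bound. The inequality $e^{1-v}\le1/v$ gives the second. ∎

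**Proof of Corollary 1.** Let $S$ be the union of the sets. Deleting edges decreases the quadratic form, so $L_{SS}\succeq\bigoplus_BL^B$. If $|S|>K_1$, this gives $\mu_{K_1+1}\ge\gamma$, and Lemma 4(a) applies. If $|S|=K_1$, use $\Phi\le\Phi_0\le K_1\sigma_n^2$. The bound follows from Theorem 1.

For an independent block of size $b$ with correlation $r$, the relevant eigenvalue is $rb/(1+r(b-1))\ge r$. ∎

**Proof of Corollary 2.** Here $D=2I$. Fourier diagonalization shows that every $h_j$ equals

$$h=\Big[\frac1q\sum_{k=0}^{q-1}\exp\Big(-\frac{t\,(1-\cos(2\pi k/q))}{2d}\Big)\Big]^d\le C_d\max\{t^{-d/2},p^{-1}\}.$$

The inequality uses $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ and comparison with a Gaussian integral. By Lemma 4(b),

$$\Phi(\beta^*)\le tR^2+C_d\Big[\sigma_n^2+\min\big\{\sigma_n^2\|\beta^*\|_0t^{-d/2},\ \sigma_n\|\beta^*\|_1t^{-d/4}\big\}\Big].$$

Take the infimum over $t>0$ and apply Theorem 1. ∎

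## Appendix H: Proofs of Propositions 1 and 2

The Kullback–Leibler divergence between the laws of the data at $\beta$ and $\beta'$ is $\|\beta-\beta'\|_\Sigma^2/(2\sigma_n^2)$.

**Proof of Proposition 1.** (a) Consider the $p$ vectors $\sigma_n\sqrt{(\log p)/2}\;e_j$. Each has $\Phi\le\Phi_0\le\sigma_n^2$ and divergence $(\log p)/4$ from the zero vector. By Fano's inequality, any rule misidentifies a uniformly chosen $j$ with probability at least $3/4-\log2/\log p\ge1/2$. The squared pairwise distances equal $\sigma_n^2\log p$, which gives the claim.

(b) Here $M=2I$. The vectors $Re_1$ and $Re_2$ give the same distribution of the data. Both have misalignment $R^2$ and $\Phi\le\sigma_n^2$, and they lie at $\|\cdot\|_M$-distance $2R$.

(c) Consider the $2^k$ vectors with $\beta_p=\sigma_n$ and with each pair $(\beta_{2i-1},\beta_{2i})$ equal to $(\sigma_n,0)$ or $(0,\sigma_n)$. For each of them, the local class is the segment from $-\beta$ to $\beta$. Least squares along this line has risk $\sigma^2/(n-2)$.

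Vectors that differ in one pair have divergence $1$, and hence total variation distance at most $1/\sqrt2$. Under the uniform prior, each pair is therefore misidentified with probability at least $(1-1/\sqrt2)/2>1/7$. When an estimator is rounded to the nearer option, a misidentified pair contributes at least $\sigma_n^2/2$ to its loss. Summing over the $k$ pairs gives the claim. ∎

**Proof of Proposition 2.** The chain is connected and $R=0$, so Lemma 4(a) gives $\Phi(\beta^*)\le\sigma_n^2$. Condition (6) holds for large $k$, because $n\ge p$ and $\|\beta^*\|_D^2\le\sigma^2p$. Theorem 1 gives the upper bound.

For the lower bound, put $\Delta=\tilde\beta-\beta^*$, $w=X^\top\epsilon/n$ and $\Sigma_n=X^\top X/n$. If $\|\Delta\|_2\ge\sigma$, there is nothing to prove. Otherwise $\tilde\beta$ is positive on the chain.

Let $u$ be the indicator of the chain divided by $\sqrt k$, and let $S$ be the set of isolated features. We have $\Gamma u=0$ and $\Gamma e_j=0$ for $j\in S$. Optimality of $\tilde\beta$ in these directions gives

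$$u^\top(w-\Sigma_n\Delta)=\lambda_1\sqrt k/2,\qquad|(w-\Sigma_n\Delta)_j|\le\lambda_1/2\quad(j\in S).$$

Eliminating $\lambda_1$, we find

$$\|w_S\|_2-|u^\top w|\le2\|\Sigma_n\|_{op}\|\Delta\|_2 .$$

Given $\epsilon$, the vector $w$ is $\mathcal N(0,\|\epsilon\|_2^2\Sigma/n^2)$, and $\|\Sigma\|_{op}\le3/2$. With probability tending to one, the left side is therefore at least $\sigma_n\sqrt k/2$. Also $\|\Sigma_n\|_{op}\le14$ with probability tending to one, since an $n\times p$ standard Gaussian matrix with $p\le n$ has norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$. These events do not depend on the tuning parameters, and on them $\|\Delta\|_2\ge\sigma_n\sqrt k/56$. ∎

## Appendix I: Proofs of Lemmas 5 and 6

**Proof of Lemma 5.** We may assume $s=s'=1$. Let $r$ be the correlation, and write $ZZ'=\frac14(Z+Z')^2-\frac14(Z-Z')^2$. The average then equals $\frac{1+r}2W_+-\frac{1-r}2W_-$, where each $mW_\pm$ is $\chi^2_m$. By Lemma 1 of Laurent and Massart (2000), each of the bounds

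$$|W_\pm-1|\le2\sqrt{x/m}+2x/m$$

holds with probability at least $1-2e^{-x}$. The claim follows from $\sqrt{x/m}\le1/8$. ∎

**Proof of Lemma 6.** Change coordinates by $M^{1/2}$ and absorb $\lambda_S$ into $L$. We may then assume $M=I$, $J=(I+L)^{-1}$, $0\preceq\Sigma\preceq I$ and $\Sigma+L\succeq aI$. The assertions not involving $\Sigma$ follow from the spectral theorem, using $(x/(1+x))^2\le x$ and $x/(1+x)^2\le\min\{1,x\}$ for $x\ge0$.

For the remaining assertion it suffices to bound the transpose $J(I-\Sigma)$. Given $x$, let $v=(I-\Sigma)x$ and $w=Jv$. Since $(I-\Sigma)^2\preceq I-\Sigma$ and $v=w+Lw$,

$$\|x\|_2^2-\|x\|_\Sigma^2\ge\|v\|_2^2=\|w\|_2^2+2\|w\|_L^2+\|Lw\|_2^2 .$$

Also $\|w\|_\Sigma\le\|v\|_\Sigma+\|Lw\|_\Sigma\le\|x\|_\Sigma+\|Lw\|_2$. Consequently,

$$a\|w\|_2^2\le\|w\|_\Sigma^2+\|w\|_L^2\le2\|x\|_\Sigma^2+2\|Lw\|_2^2+\|w\|_L^2\le2\big(\|x\|_2^2-\|w\|_2^2\big).$$

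Thus $\|w\|_2\le(1+a/2)^{-1/2}\|x\|_2\le(1-a/6)\|x\|_2$ for $a\in(0,1]$. ∎
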